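# Sharp Resolution and Displacement Thresholds for Photon-Number-Resolving Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Photon-number-resolving (PNR) shadows estimate a bosonic state by displacing it and counting photons. For states supported on the first $N$ Fock levels, the shadows of Gandhari *et al.* use counts below $N$ and displacements $|\alpha|^2\le N$. We determine how far these two requirements can be relaxed. Suppose that a lossless detector resolves counts below $K$ and saturates otherwise, and that $|\alpha|\le R$. We show that trace-norm tomography has sample complexity polynomial in $N$ if and only if $K\ge N-O(N^{1/3}\log^{2/3}N)$ and $R^2\ge N-O(N^{3/5}\log^{2/5}N)$. For every $K$ and $R$, we find the logarithm of the sample complexity up to constant factors and an additive $O(\log N)$. The lower bounds allow adaptive displacements and arbitrary estimators, and the upper bounds are attained by a nonadaptive, exactly unbiased shadow. Both extend to local measurements on many modes.

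## I. Introduction

Displacing a mode and counting its photons is a standard method of continuous-variable tomography [2]. Any apparatus that does this has two limits. Its detector resolves only the counts below some $K$, and its displacements have some maximum amplitude $R$. Neither limit affects informational completeness, because the vacuum probability on any small disk of displacements already determines the state. The limits matter only through the number of samples.

Gandhari, Albert, Gerrits, Taylor and Gullans [1] placed this method in the classical-shadow framework [3]. For $N$ Fock levels, they truncate an exact expansion of the state at $K=N$ and $R^2=N$, and obtain a sample bound $O(N^4\log N)$. Their truncated expansion is approximate, and they do not bound its error. This leaves two questions. Do these resources suffice for every $N$-level state? Would smaller ones suffice with a better estimator?

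We show that the resources suffice and that neither can be cut by any fixed fraction. Define

$$
\kappa=\Big(1-\frac KN\Big)_+,\qquad \gamma=\Big(1-\frac{R^2}N\Big)_+,\qquad S=N\kappa^{3/2}+N\gamma^{3/2}\log\frac1{1-\gamma}. \tag{1}
$$

For lossless detection and states supported on $N$ levels, the optimal number of samples at fixed trace-norm accuracy is $e^{\Theta(S)}$, up to powers of $N$. Thus $K=0.99N$ forces exponential cost even with unlimited displacement, and $R^2=0.99N$ does so even with unlimited resolution. Up to logarithms, the two transitions have widths $N^{1/3}$ and $N^{3/5}$. We do not determine the degree of the polynomial factors.

| Resolution | Displacement | Samples |
|---|---|---|
| $K\ge N$ | $R^2\ge N$ | $N^{O(1)}$ |
| $K=N-L$ | $R^2\ge N$ | $\exp\Theta(L^{3/2}/N^{1/2})$ |
| $K\ge N$ | $R^2=N-g\ge N/2$ | $\exp\Theta(g^{5/2}/N^{3/2})$ |
| any $K$ | $R^2\le N/2$ | $\exp\Theta(N\log(N/R^2))$ |

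*Table I. Special cases of Theorem II.1, at fixed accuracy and up to powers of $N$.*

Reconstruction formulas from displaced counts appear in Refs. [4, 5], and reconstruction with limited detectors is studied in Ref. [6]. The closest work on stability is that of Shen *et al.* [7]. They optimize condition numbers numerically, and observe that the coherence between two coherent states is visible only from displacements near their perpendicular bisector. A similar visibility rule governs limited-view thermoacoustic tomography [8]. Numerically optimized settings have also been demonstrated experimentally [9]. Further shadow bounds [10] and comparisons [11] concern homodyne and heterodyne detection. To our knowledge, no earlier result locates either threshold or gives its width.

Section II states the main theorem and reduces it to a problem about Laguerre functions. Sections III and IV prove the lower and upper bounds. Section V treats many modes, and Sec. VI concludes.

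## II. Single-mode shadows: general case

### A. Setting and main result

Let $\mathcal H_N$ be the span of $|0\rangle,\dots,|N-1\rangle$, with projector $P_N$. Write $|\alpha,n\rangle=D(\alpha)|n\rangle$ and

$$p_X(n|\alpha)=\langle\alpha,n|X|\alpha,n\rangle .$$

A *$(K,R)$-measurement* chooses $|\alpha|\le R$, draws $n$ from $p_\rho(\cdot|\alpha)$, and reports $o=\min(n,K)$. We write $\bar p_X(o|\alpha)$ for the corresponding coarse-graining of $p_X$.

A protocol makes one such measurement on each of $T$ copies. It may be randomized, and it may choose each $\alpha$ using earlier outcomes. Let $T^*$ be the least $T$ for which some protocol achieves $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $1-\delta$ for every state $\rho$ on $\mathcal H_N$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem II.1.** *For all $N\ge2$, $1\le K\le\infty$, $0<R\le\infty$, $0<\epsilon\le1/4$ and $0<\delta\le1/8$,*

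$$
N^{-C}e^{cS}\ \le\ \frac{\epsilon^2\,T^*}{\log(1/\delta)}\ \le\ N^{C}e^{CS}.
$$

*The upper bound is attained by averaging independent unbiased snapshots.*

At fixed $\epsilon$ and $\delta$, the cost is therefore polynomial exactly when $S=O(\log N)$. This is the condition stated in the abstract. In operator norm the upper bound holds unchanged, and the lower bound holds for $\epsilon\le1/(4N)$, since $\|X\|_\infty\le\|X\|_1\le N\|X\|_\infty$.

### B. Statistical reductions

Two standard arguments, frame inversion and two-point testing, reduce the theorem to deterministic estimates. Define

$$
\mathcal E(X)^2=\sum_{n<K}\int_{|\alpha|\le R}|p_X(n|\alpha)|^2\,\frac{d^2\alpha}{\pi}.
$$

**Lemma II.2.** *Let $K\le N$, $R^2\le N$ and $0<\lambda\le1$. If $\mathcal E(X)\ge\lambda\|X\|_2$ for all operators $X$ on $\mathcal H_N$, then an unbiased shadow of size $CN^3\lambda^{-4}\epsilon^{-2}\log(1/\delta)$ suffices.*

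*Proof.* Put $E_{n,\alpha}=P_N|\alpha,n\rangle\langle\alpha,n|P_N$ and

$$\mathcal G(X)=\sum_{n<K}\int_{|\alpha|\le R}p_X(n|\alpha)E_{n,\alpha}\,\frac{d^2\alpha}\pi .$$

The quadratic form of $\mathcal G$ is $\mathcal E^2$, so $\mathcal G\succeq\lambda^2$. Draw $\alpha$ uniformly from the disk. Use the snapshot $\sigma=R^2\mathcal G^{-1}(E_{n,\alpha})$ if $n<K$, and $\sigma=0$ otherwise. Then $\mathbb E\sigma=\rho$ and $\|\sigma\|_2\le\Lambda:=N\lambda^{-2}$.

The average $\sigma_T$ of $T$ snapshots satisfies $\mathbb E\|\sigma_T-\rho\|_2\le\Lambda/\sqrt T$. By the bounded-differences inequality, with probability at least $1-\delta$,

$$\|\sigma_T-\rho\|_2\le\Lambda\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt T .$$

Finally, $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$. ∎

Call a Hermitian operator $\Delta$ on $\mathcal H_N$ *$\eta$-hidden* if $\operatorname{Tr}\Delta=0$, $\|\Delta\|_1=1$, and $\sum_o|\bar p_\Delta(o|\alpha)|\le\eta$ for all $|\alpha|\le R$. Every normalized traceless Hermitian operator is $1$-hidden.

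**Lemma II.3.** *If an $\eta$-hidden operator exists, then $T^*\ge\log(1/\delta)/(96\,\eta\epsilon^2)$.*

*Proof.* The states $\rho_\pm=|\Delta|\pm2\epsilon\Delta$ are $4\epsilon$ apart, so a successful protocol distinguishes them. We have $\bar p_{\rho_-}\ge\frac12\bar p_{|\Delta|}\ge\frac12|\bar p_\Delta|$. For every setting, the relative entropy of the outcome distributions is therefore at most

$$\sum_o\frac{(4\epsilon\,\bar p_\Delta)^2}{\bar p_{\rho_-}}\le32\epsilon^2\eta .$$

By the chain rule, the relative entropy of the full records is at most $32T\epsilon^2\eta$. The Bretagnolle–Huber inequality [12, Theorem 2.2] gives $2\delta\ge\frac12e^{-32T\epsilon^2\eta}$. Now use $\log(1/4\delta)\ge\frac13\log(1/\delta)$. ∎

### C. Radial representation

As in Ref. [4], we treat one diagonal of the density matrix at a time. Fix $k\ge0$. The Laguerre functions

$$\ell^k_j(u)=\sqrt{\tfrac{j!}{(j+k)!}}\;u^{k/2}e^{-u/2}L_j^{(k)}(u)$$

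form an orthonormal basis of $L^2(0,\infty)$, whose norm we write as $\|\cdot\|$. Let $V^k_m$ be the span of those with $j+k<m$. It consists of $u^{k/2}e^{-u/2}$ times the polynomials of degree below $m-k$. We abbreviate $\ell_j=\ell_j^0$ and $V_m=V_m^0$, and recall that $|\ell_j|\le\ell_j(0)=1$.

To $X=\sum_jc_j|j+k\rangle\langle j|$ on $\mathcal H_N$, associate $\chi=\sum_jc_j\ell_j^k\in V_N^k$, so that $\|\chi\|=\|X\|_2$. Then $\operatorname{Tr}[XD(\xi)^\dagger]=e^{-ik\arg\xi}\chi(|\xi|^2)$ [13]. Insert this into $X=\int\operatorname{Tr}[XD(\xi)^\dagger]D(\xi)\,d^2\xi/\pi$, use $D(\alpha)^\dagger D(\xi)D(\alpha)=e^{\xi\bar\alpha-\bar\xi\alpha}D(\xi)$, and integrate over $\arg\xi$. This gives

$$
p_X(n|\sqrt t\,e^{i\theta})=e^{-ik\theta}\int_0^\infty\chi(u)\,\ell_n(u)\,J_k(2\sqrt{tu})\,du. \tag{2}
$$

Equation (2) explains both thresholds. The function $\chi$ lives essentially in $k^2/4N\le u\le4N$. The factors $\ell_n$ with $n<K$ decay above $4K$, and the Bessel factors with $t\le R^2$ decay below $k^2/4R^2$.

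We collect the standard identities that we need [14]. The Hankel transform $(\mathcal Ff)(t)=\int f(u)J_k(2\sqrt{tu})\,du$ is real and unitary, and $\mathcal F\ell^k_j(t)=2(-1)^j\ell_j^k(4t)$. Let $B=\mathcal F^{-1}t\,\mathcal F$ and $\vartheta=u\partial_u$. On each $V_m^k$,

$$B=-\partial_uu\partial_u+\frac{k^2}{4u}=u^{-1}\Big(\frac{k^2}4-\vartheta^2\Big). \tag{3}$$

With $a_j=\sqrt{j(j+k)}$ and $b_j=2j+k+1$,

$$
\begin{aligned}
u\,\ell_j^k&=-a_{j+1}\ell^k_{j+1}+b_j\ell^k_j-a_j\ell^k_{j-1},\\
4B\,\ell_j^k&=a_{j+1}\ell^k_{j+1}+b_j\ell^k_j+a_j\ell^k_{j-1},\\
(2\vartheta+1)\,\ell_j^k&=a_{j+1}\ell^k_{j+1}-a_j\ell^k_{j-1}.
\end{aligned}\tag{4}
$$

All three operators map $V_m^k$ into $V_{m+1}^k$. Since $a_j\le j+k/2$, row sums show that the compressions of the positive operators $u$ and $4B$ to $V_m^k$ have spectrum in $[0,4m-2k]$. Hence, for $f\in V^k_m$ and any polynomial $q$ with $m+\deg q\le m'$,

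$$\|qf\|\le\|f\|\max_{[0,4m']}|q|. \tag{5}$$

Similarly,

$$\|B^df\|\le(m+d-\tfrac k2)^d\|f\|,\qquad \|(\vartheta+\tfrac12)f\|\le(m-\tfrac k2)\|f\|. \tag{6}$$

Finally, put $e_j=b_j-a_j-a_{j+1}$. This is the average of $(\sqrt{i+k}-\sqrt i)^2$ over $i=j,j+1$, so

$$\frac{k^2}{4(j+k+1)}\le e_j\le\frac{k^2}{4j}. \tag{7}$$

**Lemma II.4.** *If $1\le d<m-k$, there are real unit vectors $\psi_-\in V_m^k$ and $\psi_+\in V_m$ with*

$$\int u\psi_-^2\le\frac{k^2}{4(m-k-d)}+\frac{10m}{d^2},\qquad \int u\psi_+^2\ge4(m-d)-\frac{10m}{d^2}.$$

*Proof.* If $\psi$ has real coefficients $y_j$, Eq. (4) gives

$$\int u\psi^2=\sum e_jy_j^2+\sum a_j(y_j-y_{j-1})^2=\sum(b_j+a_j+a_{j+1})y_j^2-\sum a_j(y_j+y_{j-1})^2 .$$

Take the normalized sequence $\sin(\pi i/(d+1))$, $1\le i\le d$, extended by zero. Its squared differences sum to at most $10/d^2$. For $\psi_-$, place it on the top $d$ indices of $V_m^k$ and use Eq. (7). For $\psi_+$, place it with alternating signs on the top $d$ indices of $V_m$, where $b_j+a_j+a_{j+1}=4j+2$. ∎

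## III. Lower bounds

We construct hidden operators by multiplying $\psi_\pm$ by Chebyshev polynomials $\mathsf T_d$. These are bounded by $1$ on $[-1,1]$ and increasing on $[1,\infty)$. They also satisfy $\mathsf T_d(1+x)\ge\frac12e^{d\sqrt x}$ for $0\le x\le1$.

### A. Limited resolution

**Theorem III.1.** *Even for $R=\infty$, there is an $\eta$-hidden operator, diagonal in the Fock basis, with $\eta\le N^Ce^{-cN\kappa^{3/2}}$.*

*Proof.* We may assume that $N\kappa^{3/2}$ exceeds a large constant, since otherwise $\eta=1$ suffices. Then $d=\lfloor\kappa N/8\rfloor$ satisfies $d^3\ge10N$. Put $U=4(N-4d)\ge2N$.

Lemma II.4 gives a real unit vector $\psi\in V_{N-d-1}$ with $\int u\psi^2\ge U+4d$. Define

$$q(u)=u\,\mathsf T_d(2u/U-1),\qquad\chi=q\psi\in V_N .$$

The associated operator $X$ is real and diagonal, and $\operatorname{Tr}X=\chi(0)=0$.

For $n<K$, Eq. (5) gives $\|q\ell_n\|\le U$, because $K+d+1\le N-4d$. By Eq. (2) and $|J_0|\le1$,

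$$|p_X(n|\alpha)|\le\|\psi\|\,\|q\ell_n\|\le4N .$$

The weight of the saturated outcome is minus the sum of the others. Thus $\sum_o|\bar p_X(o|\alpha)|\le8N^2$ for every $\alpha$.

It remains to show that $X$ is large. Let $\mu$ be the mass of $\psi^2$ on $u\ge U+2d$. Cauchy–Schwarz gives $U+4d\le U+2d+\|u\psi\|\sqrt\mu$, and $\|u\psi\|\le4N$. Hence $\sqrt\mu\ge1/N$. On that set $2u/U-1\ge1+d/N$, so

$$\|X\|_1\ge\|\chi\|\ge\frac U{2N}e^{d\sqrt{d/N}}\ge e^{cN\kappa^{3/2}} .$$

Take $\Delta=X/\|X\|_1$. ∎

The two hard states are diagonal, so even the photon-number distribution is this hard to learn.

The case $K=1$ also covers heterodyne detection. The Husimi function of $|\Delta|$ has mean $|\alpha|^2$ at most $N$. Splitting at $|\alpha|^2=\sqrt{N/\eta}$ gives $\int|p_\Delta(0|\alpha)|\,d^2\alpha/\pi\le2\sqrt{N\eta}$. By the proof of Lemma II.3, the exponential growth of the heterodyne bound in Ref. [1] is unavoidable.

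### B. Limited displacement

**Theorem III.2.** *Let $S_R=N\gamma^{3/2}\log\frac1{1-\gamma}$. Even for $K=\infty$, there is an $\eta$-hidden operator with $\eta\le N^Ce^{-cS_R}$.*

*Proof.* Again we may assume that $S_R$ exceeds a large constant. We will find $k\ge1$ and a unit vector $\chi\in V_N^k$ such that

$$\|\chi(u)J_k(2\sqrt{tu})\|\le\zeta:=N^Ce^{-cS_R}\qquad\text{for all }t\le R^2. \tag{8}$$

To see that this suffices, assume $\zeta\le1$ and let $\Delta=(X+X^\dagger)/\|X+X^\dagger\|_1$, which is traceless. By Eq. (2) and Parseval's identity, $\sum_n|p_\Delta(n|\alpha)|^2\le4\zeta^2$. Also $|p_\Delta|\le p_{|\Delta|}$, and the latter distribution has mean at most $(\sqrt N+R)^2\le4N$. Splitting at $n=r:=\lceil1/\zeta\rceil$ gives

$$\sum_n|p_\Delta(n|\alpha)|\le2\zeta\sqrt r+4N/r\le CN\sqrt\zeta .$$

*Case $R^2\le N/1000$.* Take $k=N-1$ and $\chi=\ell_0^k$. From $|J_k(2\sqrt{tu})|\le(tu)^{k/2}/k!$,

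$$\|\chi J_k\|^2\le R^{2k}\frac{(2k)!}{k!^3}\le\Big(\frac{4eR^2}k\Big)^k\le\Big(\frac{R^2}N\Big)^{N/4}\le e^{-S_R/4}.$$

*Case $R^2>N/1000$.* Here $S_R\le7N\gamma^{5/2}$, so $N\gamma^{5/2}$ is large. Put $k=\lfloor\gamma N/10\rfloor$ and $u_0=k^2/4N$. Lemma II.4 with $m=N-k$ and $d=k$ gives a real unit vector $\psi\in V_{N-k}^k$ with

$$\int u\psi^2\le\frac{u_0}{1-0.3\gamma}+\frac{10N}{k^2}\le u_0(1+0.5\gamma).$$

The last step holds because the ratio of $10N/k^2$ to $\gamma u_0$ is $O((N\gamma^{5/2})^{-2})$. By Markov's inequality, $\psi^2$ has mass at least $\gamma/16$ on $u\le u_0(1+0.6\gamma)$.

Set $U=u_0(1+0.7\gamma)$ and

$$q(u)=\mathsf T_k\Big(1+\frac{2(U-u)}{16N-U}\Big),\qquad\chi=\frac{q\psi}{\|q\psi\|}\in V_N^k .$$

On $u\le u_0(1+0.6\gamma)$, the argument of $\mathsf T_k$ is at least $1+\gamma u_0/(80N)$. Therefore $\|q\psi\|\ge\frac18\sqrt\gamma\,e^{cN\gamma^{5/2}}$. We now bound the norm in Eq. (8) on three intervals, using $|J_k|\le1$ on the first two.

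- On $[U,16N]$ we have $|q|\le1$. The norm of $\chi$ there is at most $8\gamma^{-1/2}e^{-cN\gamma^{5/2}}$, and $\gamma\ge1/N$.
- On $(16N,\infty)$, the norm of $\chi$ is at most $(16N)^{-N}\|u^N\chi\|\le2^{-N}$, by Eq. (5).
- On $[0,U]$ we have $4tu/k^2\le(1-\gamma)(1+0.7\gamma)\le1-0.3\gamma$. Kapteyn's inequality [14, §10.14] states that $|J_k(k\sqrt{1-y^2})|\le e^{k(y-\operatorname{artanh}y)}\le e^{-ky^3/3}$ for $0\le y<1$. Hence $|J_k(2\sqrt{tu})|\le e^{-cN\gamma^{5/2}}$.

Together these prove Eq. (8). ∎

One of the two terms of $S$ is at least $S/2$. Theorems III.1 and III.2 and Lemma II.3 therefore prove the lower bound of Theorem II.1.

### C. An example with cat states

When either deficit is at least a fixed $\tau>0$, there are simpler hard examples. They use the bisector observation of Ref. [7].

For coherent states $|z\rangle$ and $|w\rangle$, the quantity $|p_{|z\rangle\langle w|}(n|\alpha)|$ is the geometric mean of two Poisson probabilities, with means $|z-\alpha|^2$ and $|w-\alpha|^2$.

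- If $\kappa\ge\tau$, take $z=-w=\sqrt{(1-\tau/2)N}$. One of the means is at least $K+\tau N/2$, so the sum over $n<K$ is $e^{-\Omega(N)}$.
- If $\gamma\ge\tau$, let $z$ and $w$ trisect the interval $[\sqrt{(1-\tau)N},\sqrt N]$. The sum over all $n$ is $\exp[-\frac12(|z-\alpha|-|w-\alpha|)^2]$, which is $e^{-\Omega(N)}$ for $|\alpha|\le R$.

In both cases, the overlap $\langle z|w\rangle$ and the weights outside $\mathcal H_N$ are $e^{-\Omega(N)}$. The normalized states $P_N(|z\rangle\pm|w\rangle)$ are therefore almost orthogonal, yet each measurement separates them by only $e^{-\Omega(N)}$ in total variation. For a fixed fractional deficit, the cost is thus exponential even for pure states and operator-norm error $1/4$.

## IV. Stable PNR shadows

For the upper bound we may assume $K\le N$ and $R^2\le N$, since discarding the excess does not change $S$. By Lemma II.2, the next result completes the proof of Theorem II.1.

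**Theorem IV.1.** *If $K\le N$ and $R^2\le N$, every operator $X$ on $\mathcal H_N$ satisfies $\mathcal E(X)\ge N^{-C}e^{-CS}\|X\|_2$.*

*Proof.* Different diagonals of $X$ contribute different angular harmonics to $p_X$, and $p_{X^\dagger}=\overline{p_X}$. It therefore suffices to treat one diagonal $k\ge0$, with $\|\chi\|=1$. Write $\mathcal E=\mathcal E(X)$ and $s=S+\log N$. We must show that $\mathcal E\ge e^{-Cs}$.

**Step 1: large deficits.** The vacuum outcome has

$$|p_X(0|\sqrt t\,e^{i\theta})|=e^{-t}\Big|\sum_j\frac{c_j\,t^{j+k/2}}{\sqrt{j!(j+k)!}}\Big| .$$

Substituting $t=R^2x$ gives

$$\mathcal E^2\ge R^2e^{-2N}\int_0^1\Big|\sum_j\tilde c_jx^{j+k}\Big|^2dx,\qquad|\tilde c_j|\ge(R^2/N)^N|c_j| .$$

The coefficient vector of a polynomial of degree below $N$ has norm at most $C^N$ times the polynomial's $L^2[0,1]$ norm, as expansion in Legendre polynomials shows. Hence $\mathcal E\ge C^{-N}(1-\gamma)^{N+1}$. Since $N\log\frac1{1-\gamma}\le N+3S$, we get $\mathcal E\ge e^{-C(N+S)}$.

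This proves the theorem when $s\ge c_0N$, for any fixed $c_0>0$. From now on assume $s<c_0N$. The small constant $c_0$ is chosen after all other constants, and it forces $N$ to be large. Put

$$h=(s/N)^{2/5},\qquad g=\lceil Nh\rceil,\qquad L=\lceil Nh^{5/3}\rceil .$$

Then $h$ is small and $g\le2Nh$. Equation (1) and the definitions give

$$R^2\ge N-g,\qquad K\ge N-L,\qquad 10N\le L^3\le CNs^2,\qquad g^2/N\ge s/\sqrt h. \tag{9}$$

**Step 2: testing against the data.** Let $\Pi=\mathcal F^{-1}1_{[0,R^2]}\mathcal F$. By Eq. (2), $\mathcal E^2=\sum_{n<K}\|\Pi(\ell_n\chi)\|^2$. For $f\in V_K$, Cauchy–Schwarz gives $\|\Pi(f\chi)\|\le\mathcal E\|f\|$ and $\sup|f|\le\sqrt N\|f\|$. Also $\|(1-\Pi)v\|\le R^{-2d}\|B^dv\|$. Thus, for $f\in V_K$, for $v$ in any $V_m^k$, and for any integer $d\ge0$,

$$
\Big|\int\chi fv\Big|\le\|f\|\left(\mathcal E\|v\|+\sqrt N\,\frac{\|B^dv\|}{(N-g)^d}\right). \tag{10}
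$$

We will use two nonnegative functions of norm at most $N$, supplied by Lemma A.2 and Eq. (9):

$$
\begin{aligned}
F_{\rm hi}&\in V_K, & F_{\rm hi}&\ge e^{-C_1s}\ \text{ on }[0,4N],\\
F_{\rm lo}&\in V_{\lfloor0.6N\rfloor}, & F_{\rm lo}&\ge cN^{-4}\ \text{ on }[0,2N].
\end{aligned}
$$

**Step 3: locating the mass of $\chi$.** By Eq. (4), $(B+u/4)\ell_j^k=\frac12b_j\ell_j^k$. Integrating by parts in Eq. (3) gives

$$\int\Big(\frac{k^2}{4u}+\frac u4\Big)|\chi|^2\le\langle\chi,(B+\tfrac u4)\chi\rangle\le N-\tfrac12 .$$

With $u_0=k^2/4N$, Markov's inequality yields

$$\int_{u_0}^{4N}|\chi|^2\ge\frac1{2N}. \tag{11}$$

We will show that each of $[2N,4N]$ and $[u_0,2N]$ carries mass at most $e^{Cs}\mathcal E+1/(8N)$. With Eq. (11), this gives $\mathcal E\ge e^{-Cs}$.

**Step 4: the interval $[2N,4N]$.** Equation (3) and $\vartheta u^d=u^d(\vartheta+d)$ give

$$B^du^d=\prod_{i=1}^d\Big(\frac k2-\vartheta-i\Big)\Big(\frac k2+\vartheta+i\Big).$$

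Each of the $2d$ factors is $\pm(\vartheta+\frac12)$ plus a scalar of modulus at most $k/2+d$. Equation (6) therefore gives $\|B^du^d\bar\chi\|\le(N+3d)^{2d}$.

Apply Eq. (10) with $f=F_{\rm hi}$, $v=(u/2N)^d\bar\chi$ and $d=\lceil A_1s\rceil$, where $A_1$ is a constant. For small $c_0$ we have $d,g\le N/100$. Then $\|v\|\le3^d$ by Eq. (5), and

$$\frac{\|B^dv\|}{(N-g)^d}\le\left(\frac{(N+3d)^2}{2N(N-g)}\right)^d\le(3/4)^d .$$

The integrand $\chi fv$ is nonnegative, so

$$e^{-C_1s}\int_{2N}^{4N}|\chi|^2\le N\big(3^d\mathcal E+\sqrt N(3/4)^d\big).$$

Since $s\ge\log N$, a sufficiently large $A_1$ gives the required bound.

**Step 5: the interval $[u_0,2N]$.** If $v\in V_m^k$ is a unit vector and $m-k/2\le N-3g$, Eqs. (6) and (9) give

$$\frac{\|B^gv\|}{(N-g)^g}\le\Big(\frac{N-2g}{N-g}\Big)^g\le e^{-s/\sqrt h}. \tag{12}$$

We will deduce that

$$\int_{u_0}^{2N}|\chi|^2\le e^{Cs}\big(\mathcal E+e^{-s/\sqrt h}\big), \tag{13}$$

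which is the required bound once $c_0$, and hence $h$, is small enough.

If $k\ge6g$, Eq. (12) applies to $v=\bar\chi$. Then Eq. (10) with $f=F_{\rm lo}$ and $d=g$ gives Eq. (13).

Now let $k<6g$, and put $j_0=N-k-3g-1\ge N-9g$. Equation (12) applies to $\ell_j^k$ for $j\le j_0$. We express the remaining basis functions through these. For $j_0<j<N-k$, the first line of Eq. (4) gives

$$\ell_j^k=q_j\,\ell^k_{j_0}+\tilde q_j\,\ell^k_{j_0-1}, \tag{14}$$

where $q_j$ and $\tilde q_j$ are polynomials in $u$ of degree at most $3g$. At fixed $u$, both sequences solve

$$a_{j+1}(y_{j+1}-y_j)=a_j(y_j-y_{j-1})-(u-e_j)y_j,$$

with initial values $(y_{j_0},y_{j_0-1})=(1,0)$ and $(0,1)$, respectively.

On this range of $j$, Eq. (7) gives $u_0\le e_j\le u_0+CNh^3$, and $u_0\le CNh^2$. For $0\le u\le2.8N$, apply Lemma A.1 with $A=0.95N$, $d=3g$ and $\beta=CNh^3+(u_0-u)_+$. Write $x=\sqrt{u/4N}$ and $x_0=k/4N\le3h$. Since $Nh^{5/2}=s$, the result is

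$$|q_j(u)|,\ |\tilde q_j(u)|\le\exp\Big(Cs+C_2Nh\sqrt{(x_0^2-x^2)_+}\Big),\qquad C_2\ge1. \tag{15}$$

We suppress the growth below $x_0$ with a polynomial filter, using the following fact [15, Lemma 29]. For $0<w<x_0\le1/2$ and $0<\nu<1/2$, there is an even real polynomial $P$ of degree $O(w^{-1}\log(1/\nu))$ such that:

- $|P|\le1$ on $[-1,1]$;
- $|1-P|\le\nu$ for $|x|\le x_0-w$;
- $|P|\le\nu$ for $x_0\le|x|\le1$.

Take $\nu=e^{-3C_2Nh^2}$ and $w=A_2h^2$. The degree is then $O(N/A_2)$, and we fix the constant $A_2$ so that it is at most $N/20$. If $w<x_0$, put $G(u)=(1-P(\sqrt{u/4N}))^2$. Otherwise put $G=1$.

In either case, $G$ is a nonnegative polynomial in $u$ of degree at most $N/20$. It is at most $4$ on $[0,4N]$ and at least $1/4$ on $[u_0,4N]$.

For $x\le x_0-w$, the bound $G\le\nu$ cancels the second term in the exponent of Eq. (15). For $x\ge x_0-w$, we have $(x_0^2-x^2)_+\le6A_2h^3$, so that term is $O(s)$. Hence $|Gq|\le e^{Cs}$ on $[0,2.8N]$ for every $q\in\{1,q_j,\tilde q_j\}$.

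Since $0.6N+N/20+3g\le0.7N\le K$, we have $F_{\rm lo}Gq\in V_K$, and Eq. (5) gives $\|F_{\rm lo}Gq\|\le e^{Cs}$.

Finally, expand $\bar\chi$ in $\int F_{\rm lo}G|\chi|^2$ and use Eq. (14). This produces at most $2N$ terms of the form $\int\chi\,(F_{\rm lo}Gq)\,\ell_i^k$ with $i\le j_0$, each with a coefficient of modulus at most $1$. Equations (10) and (12) bound each term by $e^{Cs}(\mathcal E+e^{-s/\sqrt h})$. The weight $F_{\rm lo}G$ is nonnegative everywhere and at least $cN^{-4}$ on $[u_0,2N]$. This proves Eq. (13) and the theorem. ∎

## V. Multimode shadows

Now let $\rho$ be any state on $\mathcal H_N^{\otimes M}$. Copies are measured one after another, with one $(K,R)$-measurement on each mode. A displacement may depend on all earlier outcomes, including those from the same copy. Let $T_M^*$ be the optimal number of copies for trace-norm error $\epsilon$ and failure probability $\delta$.

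**Theorem V.1.** *Under the assumptions of Theorem II.1, for every $M\ge1$,*

$$\big(N^{-C}e^{cS}\big)^M\le\frac{\epsilon^2\,T^*_M}{\log(1/\delta)}\le\big(N^Ce^{CS}\big)^M .$$

*Proof.* For the upper bound, use tensor products of the snapshots in Lemma II.2. The single-mode reconstruction identity holds for all operators on $\mathcal H_N$, so by linearity the product is unbiased for every $\rho$. Its Hilbert–Schmidt norm is at most $\Lambda^M$, and the same concentration argument applies in dimension $N^M$.

For the lower bound, let $\Delta$ be $\eta$-hidden. Then $\Delta^{\otimes M}$ is traceless and has trace norm $1$. Summing over the outcomes of one copy, from the last measured mode to the first, gives

$$\sum_{o_1,\dots,o_M}\prod_i|\bar p_\Delta(o_i|\alpha_i)|\le\eta^M$$

for any adaptive choice of displacements. The proof of Lemma II.3 now applies with $\eta^M$ in place of $\eta$. ∎

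## VI. Outlook and conclusions

For lossless displaced photon counting on $N$-level states, the cutoffs $K=N$ and $R^2=N$ of Ref. [1] are optimal to leading order. They support an exactly unbiased shadow of polynomial size. Both can be lowered at once, by order $N^{1/3}\log^{2/3}N$ and $N^{3/5}\log^{2/5}N$ respectively. Beyond these orders, no adaptive choice of displacements and no estimator retains polynomial cost in trace norm.

Our proofs do not give the leading constants multiplying the two terms of $S$. They also leave open the degree of the polynomial at threshold, including whether an exactly unbiased shadow achieves the $N^4$ scaling of Ref. [1]. Extending the result to lossy detectors is a further open problem.

## Appendix A: Laguerre estimates

**Lemma A.1.** *Let $1\le d\le A$ and $0<\beta\le A$. Suppose that $a_{j_0},\dots,a_{j_0+d}\in[A,2A]$, with consecutive terms differing by at most $2$. Suppose that $\omega_j\in[-\beta,3A]$ and $|\omega_i-\omega_j|\le\beta$ for $j_0\le i,j<j_0+d$. Then every real solution of*

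$$a_{j+1}(y_{j+1}-y_j)=a_j(y_j-y_{j-1})-\omega_jy_j$$

*satisfies, for $j_0\le j\le j_0+d$,*

$$|y_j|\le C\sqrt{A/\beta}\;e^{Cd\sqrt{\beta/A}}\big(|y_{j_0}|+|y_{j_0-1}|\big).$$

*Proof.* We use an almost conserved discrete energy. Put $\Omega=\max(\beta,\omega_{j_0})$, so that $\beta\le\Omega\le3A$ and $|\omega_j-\Omega|\le2\beta$. Define

$$z_j=a_j(y_j-y_{j-1}),\qquad Q_j(y,z)=\Omega y^2+\frac{z(z-\Omega y)}{a_j}.$$

The cross term has modulus at most $\frac{\sqrt3}2(\Omega y^2+z^2/a_j)$. Thus $Q_j$ is positive definite and is within absolute constant factors of $\Omega y^2+z^2/A$. It follows also that $Q_{j+1}\le(1+C/A)Q_j$.

One step of the recurrence is the composition of two maps. The first is $z\mapsto z-(\omega_j-\Omega)y$. It changes the norm $\sqrt{Q_{j+1}}$ by at most $2\beta|y|/\sqrt A\le C\sqrt{\beta/A}\sqrt{Q_{j+1}}$.

The second is $z'=z-\Omega y$, $y'=y+z'/a_{j+1}$. It preserves $Q_{j+1}$, whose value before and after is $\Omega y^2+zz'/a_{j+1}$.

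Over at most $d\le A$ steps, $\sqrt Q$ therefore grows by a factor of at most $Ce^{Cd\sqrt{\beta/A}}$. Initially $Q\le CA(|y_{j_0}|+|y_{j_0-1}|)^2$, and at every step $y_j^2\le CQ/\beta$. ∎

**Lemma A.2.** *Let $L$ be an integer with $L^3\ge10N$ and $L\le N/100$. There are nonnegative functions $F_{\rm lo}\in V_{\lfloor0.6N\rfloor}$ and $F_{\rm hi}\in V_{N-L}$, each of norm at most $N$, such that*

$$F_{\rm lo}\ge cN^{-4}\ \text{ on }[0,2N],\qquad F_{\rm hi}\ge N^{-C}e^{-CL^{3/2}/\sqrt N}\ \text{ on }[0,4N].$$

*Proof.* Let $r_m(x)=\sum_{j<m}\ell_j(x)^2$. The function $u\mapsto r_m(u/2)$ belongs to $V_{2m}$. It takes values in $[0,m]$ and has integral $2m$, so its norm is at most $2m$.

We have $r_m(x)=\max\{|f(x)|^2:f\in V_m,\ \|f\|\le1\}$. For $b>0$, the shift $f\mapsto f(\cdot+b)$ preserves $V_m$ and does not increase the norm. Hence $r_m$ is nonincreasing.

Suppose that $2L\le m\le N$, and put $x=4(m-2L)$. Lemma II.4 with $d=L$ gives a real unit vector $\psi\in V_m$ with $\int u\psi^2\ge x+1$. By monotonicity, Cauchy–Schwarz and Eq. (5),

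$$1\le\int_x^\infty u\psi^2\le\sqrt{r_m(x)}\int_0^\infty u|\psi|\le\sqrt{r_m(x)}\,\|u(1+u)\psi\|\le CN^2\sqrt{r_m(x)} .$$

Therefore

$$r_m\ge cN^{-4}\quad\text{on }[0,4(m-2L)]. \tag{A1}$$

Taking $m=\lfloor0.3N\rfloor$ and $F_{\rm lo}(u)=r_m(u/2)$ proves the first claim.

For the second, take $m=\lfloor(N-L)/2\rfloor$ and $F_{\rm hi}(u)=r_m(u/2)$. Since $4(m+L)\ge2N$, Eq. (A1) gives $r_{m+3L}(2N)\ge cN^{-4}$.

By Eq. (4), $y_j=(-1)^j\ell_j(2N)$ solves the recurrence of Lemma A.1 with $a_j=j$ and $\omega_j=4j+2-2N$. That lemma applies with $j_0=m-1$, $d=3L$, $A=N/3$ and $\beta=12L$, and it gives

$$r_{m+3L}(2N)\le CN^2e^{CL^{3/2}/\sqrt N}\,r_m(2N).$$

This bounds $F_{\rm hi}(4N)$ from below, and monotonicity completes the proof. ∎
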